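\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\jw}{\langle w\rangle}

\title{One Sweep Suffices: Optimal Approximation, Optimization and Generalization Errors of Random Neural Networks for Elliptic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random neural networks reduce the training of a Physics-Informed Neural Network (PINN) to a linear least squares problem. Their trial spaces are now known to approximate at nearly optimal rates, but the least squares problem is severely ill-conditioned. In this paper, we show that optimal accuracy can be reached without solving it. We draw tanh neurons from explicit priors of growing scale, fit each output weight once by a scalar ridge regression, and never change it again. For an elliptic Dirichlet problem in dimension $d$ whose solution has Barron or Sobolev smoothness $s>2$, this single sweep over $m$ neurons and $n\asymp m$ collocation points has mean squared $H^2$ error $\mathcal{O}(m^{-2(s-2)/d})$. The bound includes the approximation, optimization and generalization errors and has no logarithmic factor. No other prior and no other way of fitting the output weights has a better order in $m$. The entire training has the cost of one gradient evaluation, and the output weights stay bounded. For Sobolev solutions, the sweep is also minimax optimal in $n$, with or without noise in the right-hand side.
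\end{abstract}

\section{Introduction}
Neural networks offer a mesh-free way to solve partial differential equations (PDEs). A Physics-Informed Neural Network (PINN) \cite{raissi} is trained to make the residuals of the equation and of the boundary condition small at a set of collocation points. When all the weights are trained, the problem is non-convex, and the optimizer often limits the accuracy. Random neural networks avoid this difficulty by sampling the hidden weights from a prior and freezing them \cite{dongli,rfm}. For a linear PDE, what remains is a least squares problem with one column per neuron and one row per collocation point.

Xu, Li and Huang \cite{xlh} asked which prior should be used, and how large the total error is once approximation, optimization and generalization are all counted. For solutions in the Barron space $\cB^s$ with $s\ge (d+7)/2$, they proved that $\mathcal{O}(\sqrt n\log n)$ steps of projected gradient descent on $n$ random points give an expected loss $\mathcal{O}(n^{-\frac{d+1}{2(3d+7)}}\log\log n)$. For a heavy-tailed prior and exact ridge regression, they obtained $\mathcal{O}(n^{-1/4})$.

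The approximation part of the question has since been answered up to logarithms. The span of $m$ suitable random neurons approximates $H^s$ functions in $H^k$ with error $(m/\log m)^{-(s-k)/d}$ \cite{fuwang,mingyu}. These results concern the best output weights, however, and computing them is a separate problem. The singular values of the collocation matrix decay very rapidly, and Ming and Yu \cite{mingyu} trace this decay to the mechanism that produces the accuracy. In practice, one uses a dense factorization, at the cost $\mathcal{O}(m^2n)$.

In this work, we show that the ill-conditioning does not obstruct optimal algebraic rates. With suitable priors, and with the neurons visited from coarse to fine scales, a single Gauss--Seidel sweep over the columns already has an error of the optimal order.

\subsection{Contributions}
\begin{itemize}
\item We give explicit priors for which one sweep approximates Barron and Sobolev functions in $H^k$ with mean squared error $\mathcal{O}(m^{-2(s-k)/d})$ (Theorem \ref{t1}). Any $s>k$ is allowed, and only an upper bound for $s$ has to be known.
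\item Our main result is that one sweep over the empirical PINN loss solves an elliptic Dirichlet problem with
\[
\E\|u^*-u_m\|_{H^2(\Omega)}^2\lesssim m^{-\frac{2(s-2)}{d}}+\eta^2\frac mn ,
\]
where $\eta\ge0$ is the noise level in the right-hand side (Theorem \ref{t2}). The width can be proportional to $n$. Training takes $\mathcal{O}(mn)$ operations and $\mathcal{O}(m+n)$ memory, and no linear system is solved.
\item We verify that these rates are optimal in the width and, for Sobolev solutions, in the number of collocation points (Theorem \ref{t3}).
\end{itemize}

\subsection{Related Works}
\paragraph{Random Neural Networks in Machine Learning.}
Adding random neurons one at a time and freezing their output weights is the incremental Extreme Learning Machine of Huang, Chen and Siew \cite{ielm}, who studied its universal approximation property. Our algorithm is this scheme with a ridge term and a schedule of priors. It is also a form of randomized coordinate descent \cite{leventhal}. For a fixed distribution of directions in a Hilbert space, Griebel and Oswald \cite{griebel} proved Monte Carlo rates for related iterations. Berthier, Bach and Gaillard \cite{berthier} proved polynomial rates under regularity conditions that involve the covariance operator of the directions. Here the distribution changes with the scale, the assumptions are ordinary smoothness conditions, and the error is controlled away from the collocation points.

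\paragraph{Random Neural Networks in Scientific Computing.}
Apart from \cite{xlh}, the closest results are the following. Fu and Wang \cite{fuwang} proved the approximation rate quoted above for random sigmoidal networks, with polynomial bounds on the output weights. Ming and Yu \cite{mingyu} proved it for Fourier features, obtained faster rates for smoother targets, and deduced error bounds for exactly solved strong and weak discretizations. These guarantees hold on one event for all targets, whereas ours hold in mean square for each target. Deterministic dictionaries achieve the rate without the logarithm \cite{fuwang,limaoxu}. Chen, Luo and Peng \cite{chenluopeng} bounded the approximation error of random features and the error of kernel collocation by eigenvalues of integral operators. Mao, Shi and Zhou \cite{maoshizhou} obtained nearly optimal rates for constrained least squares with $\mathrm{ReLU}^k$ dictionaries on $\R^d$. The minimax rate of PINNs with noisy data was studied in \cite{lu}. To our knowledge, no earlier result reaches the optimal order for a boundary value problem at the cost of a bounded number of passes over a random feature matrix.

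\paragraph{Multilevel Methods.}
Fitting successive residuals with new networks is an established practice \cite{ainsworth,wanglai,dang}, in which each stage trains a network or solves a least squares problem. We borrow several ideas from classical numerical analysis. A single pass from coarse to fine scales is the principle of cascadic multigrid \cite{cascadic}. Our priors give weight to all coarser scales, as the BPX preconditioner does \cite{bpx}. The boundary weight goes back to Bramble and Schatz \cite{bramble}. Contraction in a Sobolev norm that changes with the level is the idea behind Wendland's analysis of multiscale kernel methods \cite{wendland,farrell}, where a kernel system is solved on every level. The main new step below is to obtain such a contraction when that solve is replaced by a sweep over random neurons.

\subsection{Notations}
Throughout, $\Omega\subset\R^d$ is a Lipschitz domain whose closure lies in the open unit ball. We write $\|\cdot\|_t$ for the norm of $H^t(\Omega)$ and, for integer $t$, $|\cdot|_t$ for its seminorm. For $w\in\R^d$, $|w|$ is the Euclidean norm and $\jw=1+|w|$. The Fourier transform is $\hat v(\xi)=\int v(x)e^{-i\xi\cdot x}dx$. The notation $a\lesssim b$ means $a\le Cb$, where $C$ does not depend on the target, the scales, the width, the number of points or the noise level. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

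\section{Preliminaries}
We consider random neural networks
\[
u_m=\sum_{i=1}^m a_i\phi_i,\qquad \phi_i=\phi_{W_i,B_i},\qquad \phi_{w,b}(x)=\sigma(w\cdot x+b),
\]
in which the pairs $(W_i,B_i)$ are independent of each other and of the data.

\begin{condition}\label{c1}
The derivative $\sigma'$ is a nonzero Schwartz function whose Fourier transform decays exponentially.
\end{condition}

This holds for tanh, the logistic sigmoid, the error function and the Gaussian. The Barron space $\cB^s(\Omega)$ has the norm
\[
\|f\|_{\cB^s(\Omega)}=\inf\Big\{\int_{\R^d}(1+|\xi|)^s|\hat f_e(\xi)|\,d\xi:\ f_e\in L^1(\R^d),\ f_e|_\Omega=f\Big\}.
\]
All targets are real-valued. We use $\|\cdot\|_*$ for the norm of $\cB^s(\Omega)$ or of $H^s(\Omega)$, according to the case considered.

\paragraph{The priors.}
Let $k\ge0$ be the order of the error norm. Let $\gamma\in[0,3]$ be the exponent of the boundary weight in the loss, with $\gamma=0$ if there is no boundary term. For a scale $M\ge1$, the prior $P_M$ draws $W$ from the density
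\begin{equation}\label{prior}
\frac1{Z_M}\Big(\frac{M+|w|}{1+|w|}\Big)^{\gamma}\Big(1+\frac{|w|}M\Big)^{-2d},
\end{equation}
and then draws $B$ uniformly from $[-1-|W|,1+|W|]$. Since $1\le\frac{M+|w|}{1+|w|}\le1+M/|w|$, the normalizing constant satisfies
\begin{equation}\label{Z}
Z_M\gtrsim M^d,\qquad\text{and}\qquad Z_M\asymp M^d\quad\text{if }\gamma<d .
\end{equation}
It is increasing in $M$. For $\gamma=0$, \eqref{prior} is a dilation of a polynomial-tail density of the type used in \cite{xlh}.

\paragraph{The sweep.}
The method has two integer parameters. The order $\tau>d/2$ limits the smoothness that can be exploited, and $q$ is the ratio of consecutive scales. Put
\begin{equation}\label{param}
\rho=\tau+d,\qquad M_j=q^j,\qquad K_j=\lceil q^{2\rho}Z_{M_j}\rceil,\qquad
\lambda_M(w)=\jw^{2k-1-\gamma}(M+|w|)^\gamma\Big(1+\frac{|w|}M\Big)^{2\tau}.
\end{equation}
The loss at scale $M$ has the form $\|A_Mv-F_M\|_Y^2$, where $A_M$ is a linear map into a Hilbert space $Y$ and $F_M\in Y$ contains the data.

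\begin{algorithm}[h]
\caption{One sweep}\label{alg}
\begin{algorithmic}[1]
\STATE Divide the indices $i=1,2,\dots$ into consecutive levels $j=1,2,\dots$, with $qK_j$ indices on level $j$. Set $u_0=0$.
\FOR{$i=1,\dots,m$}
\STATE Let $M=M_j$, where $j$ is the level of $i$. Draw $(W_i,B_i)\sim P_M$ and put $\lambda_i=\lambda_M(W_i)$.
\STATE Set $\displaystyle a_i=\frac{\langle F_M-A_Mu_{i-1},A_M\phi_i\rangle_Y}{\|A_M\phi_i\|_Y^2+\lambda_i}$ and $u_i=u_{i-1}+a_i\phi_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Thus $a_i$ minimizes $\|A_M(u_{i-1}+a\phi_i)-F_M\|_Y^2+\lambda_ia^2$ over $a\in\R$. Each level is one Gauss--Seidel sweep, started from zero, for the normal equations of a ridge regression. No neuron is rejected or revisited.

\section{Main Results}
\subsection{Approximation Results}
We first fit a given function $f$. Take $\gamma=0$, $Y=H^k(\Omega)$, $A_Mv=v$ and $F_M=f$.

\begin{theorem}\label{t1}
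Let $d\ge1$, and let $k\ge0$ and $\tau>d/2$ be integers. Assume Condition \ref{c1}. If $k=0$, assume also that $\sigma$ itself is a Schwartz function. There is $q_0=q_0(d,k,\tau,\sigma,\Omega)$ such that, for $q\ge q_0$ and $k<s\le k+\tau-2$, Algorithm \ref{alg} satisfies
\begin{equation}
\E\|f-u_m\|_{H^k(\Omega)}^2\le C\,m^{-\frac{2(s-k)}d}\|f\|_*^2
\end{equation}
for all $m\ge1$ and all $f$ in $\cB^s(\Omega)$ or $H^s(\Omega)$. The constant $C$ is independent of $f$ and $m$.
\end{theorem}

\begin{remark}
For $k=2$ and $f\in\cB^s(\Omega)$, the exponent is $\frac{2s-4}d$. The exponent in \cite{xlh} is $\frac{2s-6}{d+s+1}$ for $3<s<6$ and $\frac{2s-6}{d+2s-5}$ for $s\ge6$, and it is always less than one. The extra assumption for $k=0$ holds for the Gaussian and for $\tanh(t+1)-\tanh(t)$.
\end{remark}

\paragraph{Proof Sketch:}
At scale $M$ we measure the error $e$ by
\[
\|e\|_{[M]}^2=\|A_Me\|_Y^2+M^{-2\tau}\|e\|_{k+\tau}^2 .
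\]
One step of the sweep is the sum of its conditional mean and a martingale difference. The mean is a gradient step in the kernel space of the prior. A ridgelet representation shows that $q^{2\rho}Z_M\asymp q^{2\rho}M^d$ such steps resolve the frequencies up to $qM$.

The martingale differences are not small compared with the error. However, the ridge term $\lambda_M$ is chosen so that their variance in $\|\cdot\|_{[M]}$ is bounded by the decrease of the loss. Their total size is therefore controlled by the initial loss, and they are smooth on the length scale $1/M$. Later steps remove them just as they remove the initial error. This leads to
\[
\E\|e_{\rm after}\|_{[qM]}^2\le Cq^{3-2\tau}\|e_{\rm before}\|_{[M]}^2,
\]
with $C$ independent of $q$ and $M$. For large $q$, the factor is smaller than $q^{-2(s-k)}$. Hence the sweep keeps pace with the Fourier truncations of $f$ at the frequencies $M_j$, while the width grows like $M_j^d$. The details are in Appendices \ref{aA} and \ref{aB}.

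\subsection{Optimization and Generalization Results}
Let $d\ge2$ and let $\Gamma=\partial\Omega$ be smooth. Consider
\begin{equation}\label{pde}
\cL u:=-\Delta u+Vu=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\Gamma,
\end{equation}
with solution $u^*$. We assume that $V\in C^\infty(\overline\Omega)$ and that zero is not a Dirichlet eigenvalue of $\cL$, as is the case for $V\ge0$. Elliptic regularity \cite{lions} then gives
\begin{equation}\label{ell}
\|v\|_2\lesssim\|\cL v\|_0+\|v\|_{H^{3/2}(\Gamma)},\qquad v\in H^2(\Omega).
\end{equation}

Given points $x_1,\dots,x_n\in\Omega$ and $y_1,\dots,y_{n'}\in\Gamma$, we take $k=2$ and use the empirical loss
\begin{equation}\label{loss}
\|A_Mv-F_M\|_Y^2=\frac1n\sum_{l=1}^n\big(\cL v(x_l)-f(x_l)-\zeta_l\big)^2+\frac{M^\gamma}{n'}\sum_{l=1}^{n'}\big|\cD v(y_l)-\cD g(y_l)\big|^2 .
\end{equation}
Here $Y$ is a Euclidean space, and $A_Mv$ has the entries $n^{-1/2}\cL v(x_l)$ and $(M^\gamma/n')^{1/2}\cD v(y_l)$. The boundary operator is
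\begin{equation}\label{D}
\cD v=v,\quad\gamma=3\qquad\text{if }d\ge4;\qquad\qquad \cD v=(v,\nabla_\Gamma v),\quad\gamma=1\qquad\text{if }d=2,3,
\end{equation}
where $\nabla_\Gamma$ is the tangential gradient. Remark \ref{rlow} treats $\cD v=v$ for $d=2,3$. The noise variables $\zeta_l$ are centered, have variance at most $\eta^2$, and are independent of each other and of the points. Exact data correspond to $\eta=0$.

The same points are used on all levels. They may be deterministic or random, and they should be evenly spread at some resolution $h\in(0,1]$, with a fixed constant $\kappa$.

\begin{condition}\label{c2}
For $\Sigma=\Omega$ and for $\Sigma=\Gamma$, every closed ball of radius $h$ centered in $\Sigma$ contains a fraction between $\kappa^{-1}h^{\dim\Sigma}$ and $\kappa h^{\dim\Sigma}$ of the collocation points of $\Sigma$.
\end{condition}

We consider two scenarios.
\begin{enumerate}
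\item[(1)] $u^*\in\cB^s(\Omega)$.
\item[(2)] $u^*\in H^s(\Omega)$, the points are random, and the expected empirical measures of the two point sets have densities at most $\kappa$ on $\Omega$ and on $\Gamma$.
\end{enumerate}
In the second scenario, the point values in \eqref{loss} are defined almost surely, even when $f$ is not continuous.

\begin{theorem}\label{t2}
Assume Condition \ref{c1}, and let $\tau>d/2$ be an integer. There is $q_0=q_0(d,\tau,\sigma,\Omega,V,\kappa)$ with the following property. For $q\ge q_0$ and $2<s\le\tau$, there are $c_0,C>0$ such that, in both scenarios and for all $1\le m\le c_0h^{-d}$, Algorithm \ref{alg} with the loss \eqref{loss} satisfies
\begin{align}
\E\Big[1_{\cG}\,\|u^*-u_m\|_{H^2(\Omega)}^2\Big]&\le C\Big(m^{-\frac{2(s-2)}d}\|u^*\|_*^2+\eta^2\frac mn\Big),\label{main}\\
\E\Big[1_{\cG}\sum_{i=1}^ma_i^2\Big]&\le C\Big(\|u^*\|_*^2+\eta^2\frac mn\Big).\label{coef}
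\end{align}
Here $\cG$ is the event that Condition \ref{c2} holds, and $c_0,C$ are independent of $u^*,m,n,n',h,\eta$. Given the hidden weights, the algorithm uses $\mathcal{O}(m(n+n'))$ arithmetic operations and evaluations of $\sigma,\sigma',\sigma''$, and stores $\mathcal{O}(m+n+n')$ numbers.
\end{theorem}

The first term in \eqref{main} has the order of the best approximation error. The errors caused by stopping after one sweep and by using finitely many points are absorbed in it. The second term is the effect of noise, and it has the fast rate $1/n$ although the priors are heavy-tailed. By the trace theorem, \eqref{main} also bounds the population loss $\|\cL u_m-f\|_{L^2(\Omega)}^2+\|u_m-g\|_{L^2(\Gamma)}^2$.

\begin{remark}[Choice of points]\label{rpts}
A ball of radius $h\le1$ centered in $\Sigma$ meets $\Sigma$ in a set of measure $\asymp h^{\dim\Sigma}$. This gives two designs that fit both scenarios, with $\kappa$ depending only on $\Omega$.

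\emph{Stratified points.} Take a maximal $h/2$-separated subset of $\Sigma$, and draw one uniform point from each of its Voronoi cells. The cells have diameter at most $h$ and measure $\asymp h^{\dim\Sigma}$. So Condition \ref{c2} always holds, $n'\lesssim n\asymp h^{-d}$, and we may take $m\asymp n$ when $n$ is large.

\emph{Independent uniform points.} Let $n'=n$ and $h=(C_1\log n/n)^{1/d}$. Apply Chernoff's bound to the balls of radii $h/2$ and $2h$ around the same separated set. For any fixed $p$ and large $C_1$, this gives $\mathbb{P}(\cG)\ge1-n^{-p}$, and we may take $m\asymp n/\log n$. Under the smoothness assumption $s\ge(d+7)/2$ of \cite{xlh}, the loss for exact data is then $\mathcal{O}((n/\log n)^{-1-3/d})$. The exponent obtained there for projected gradient descent is less than $1/6$.
\end{remark}

\begin{remark}[Other losses and operators]\label{rlow}
The inequality $\gamma<d$, which dictates \eqref{D}, is used only to count neurons through \eqref{Z}. If we keep $\cD v=v$ and $\gamma=3$ in low dimensions, then $Z_M\asymp M^3\log M$ for $d=3$ and $Z_M\asymp M^3$ for $d=2$, when $M\ge2$. For exact data, the same proof gives the squared errors $(m/\log m)^{-2(s-2)/3}$ and $m^{-2(s-2)/3}$, respectively. About $\cL$, the proof uses only \eqref{ell} and the smoothness of the coefficients. It therefore covers every uniformly elliptic second-order operator with smooth coefficients and a uniquely solvable Dirichlet problem.
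\end{remark}

\begin{remark}[Inexact updates]\label{rround}
Suppose that each $a_i$ is computed from the current network with an additive error $\delta_i$, where $\lambda_i\delta_i^2\le\delta^2$. The errors may be adversarial. Then, on $\cG$, the output changes by at most $Cm\delta$ in root mean square $H^2$ norm; see Appendix \ref{aC}. The condition number of the collocation matrix does not enter.
\end{remark}

The next theorem shows that the rates cannot be improved. Its two parts follow the classical arguments of Barron \cite{barron} and of Assouad (see \cite{tsybakov}).

\begin{theorem}\label{t3}
(a) Let $s>k$, and let $V_m\subset H^k(\Omega)$ be a random subspace of dimension at most $m$ whose law does not depend on the target. For both choices of $\|\cdot\|_*$,
\[
\sup_{\|f\|_*\le1}\E\inf_{v\in V_m}\|f-v\|_k^2\gtrsim m^{-\frac{2(s-k)}d}.
\]
(b) Let $s>2$ and $0\le\eta\le1$. Let $\tilde u$ be any estimator based on $g$ and on $(x_l,f(x_l)+\zeta_l)_{l\le n}$, where the points are chosen independently of $u^*$ and the noise is $\mathcal{N}(0,\eta^2)$. Then
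\[
\sup_{u^*\in C^\infty(\overline\Omega),\ \|u^*\|_s\le1}\E\|u^*-\tilde u\|_2^2\gtrsim n^{-\frac{2(s-2)}d}+\Big(\frac{\eta^2}n\Big)^{\frac{2(s-2)}{2(s-2)+d}} .
\]
\end{theorem}

Theorems \ref{t1} and \ref{t2} match (a). With stratified points and $m\asymp\min\{n,(n/\eta^2)^{d/(2s-4+d)}\}$, Theorem \ref{t2} matches (b).

\section{Conclusion and Discussion}
We have shown that a random neural network can solve an elliptic boundary value problem to the optimal order with one pass over its collocation matrix. The scale of the prior should grow like the $d$-th root of the number of neurons already used. The ridge term should bound the size of each neuron in a Sobolev norm adapted to that scale.

The results have several limitations. They concern orders of convergence: the constants from the proof, in particular the factor $q^{2\rho+1}$ in the size of a level, are large, and we report no experiments. The exponents deteriorate with $d$, which by Theorem \ref{t3} is unavoidable for priors that do not depend on the target. We assume a smooth boundary and smooth coefficients, whereas the loss bounds in \cite{xlh} allow $V\in L^\infty(\Omega)$. Finally, we do not know whether the tangential gradient can be dropped at no cost for $d=2,3$, or whether one sweep suffices for nonlinear equations.

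\newpage
\appendix
\section*{Appendix}

\section{Analysis of the Sweep}\label{aA}
Theorems \ref{t1} and \ref{t2} follow from one analysis. From now on, constants hidden in $\lesssim$ and $\asymp$ are \emph{independent of $q$}. We write $\lesssim_q$ and $\asymp_q$ when they may depend on $q$.

\subsection{Setting}
We use three standard facts. First, there is an extension operator $\mathcal{E}$ that is bounded from $H^t(\Omega)$ to $H^t(\R^d)$ for every $t\ge0$ \cite{stein}. After multiplication by a cutoff, all extensions are supported in a fixed compact subset of the open unit ball. Second, interpolation and Young's inequality give
\begin{equation}\label{int}
N^{-a}\|v\|_{H^a}\le\epsilon\|v\|_{L^2}+C_\epsilon N^{-t}\|v\|_{H^t},\qquad 0<a\le t,\quad N\ge1,\quad\epsilon>0,
\end{equation}
on $\Omega$, and also on $\Gamma$ when it is smooth. Third, \cite[Theorem 5.2]{adams}, applied to the derivatives of order $k$, gives
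\begin{equation}\label{int2}
\|v\|_{k+\tau}\lesssim\delta^{-\tau}\|v\|_k+\delta^{\rho-\tau}|v|_{k+\rho},\qquad0<\delta\le1,
\end{equation}
and shows that $\|\cdot\|_k+|\cdot|_{k+\rho}$ is an equivalent norm on $H^{k+\rho}(\Omega)$. We denote by $Q_N$ the Fourier truncation to $\{|\xi|\le N\}$.

Let $X=H^{k+\tau}(\Omega)$, let the maps $A_N:X\to Y$ be bounded, and put
\[
J_N(v)=\|A_Nv\|_Y^2,\qquad\|v\|_{[N]}^2=J_N(v)+N^{-2\tau}\|v\|_{k+\tau}^2 .
\]
We assume Condition \ref{c1} and the following properties for $1\le M\le N\le N_*$, where $N_*$ may be infinite.
\begin{itemize}
\item[(H1)] $J_M(v)\le J_N(v)\le(N/M)^\gamma J_M(v)$.
\item[(H2)] $\|v\|_k\lesssim\|v\|_{[N]}$.
\item[(H3)] $J_N(v)\lesssim N^{2k}\|v\|_0^2+N^{-2\tau}\|v\|_{k+\tau}^2$.
\item[(H4)] $J_M(\phi_{w,b})\lesssim\lambda_M(w)$.
\end{itemize}

Take $\delta=N_0/N$ in \eqref{int2} and use (H2). This gives
\[
N^{-2\tau}\|v\|^2_{k+\tau}\lesssim N_0^{-2\tau}\|v\|_{[N]}^2+N_0^{2d}N^{-2\rho}|v|_{k+\rho}^2 .
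\]
We fix $N_0$ so large that the first term can be absorbed, and obtain
\begin{equation}\label{stab}
\|v\|_{[N]}^2\lesssim J_N(v)+N^{-2\rho}|v|_{k+\rho}^2,\qquad v\in H^{k+\rho}(\Omega),\quad N_0\le N\le N_* .
\end{equation}

For $i\ge1$, integration in the direction of $w$ shows that $\int_\Omega|\sigma^{(i)}(w\cdot x+b)|^2dx\lesssim\jw^{-1}$. Since $\sigma$ is bounded,
\begin{equation}\label{neuron}
\|\phi_{w,b}\|_t^2\lesssim\jw^{2t-1}\qquad\text{for integers }t\ge1 .
\end{equation}
If $\sigma$ is a Schwartz function, this also holds for $t=0$. By \eqref{param},
\begin{equation}\label{lam}
\lambda_M(w)\ge\max\big\{\jw^{2k-1},\ M^{-2\tau}\jw^{2(k+\tau)-1},\ M^\gamma\jw^{2k-1-\gamma}\big\}.
\end{equation}
Together with (H4), these bounds give
\begin{equation}\label{phi}
\|\phi_{w,b}\|_{[M]}^2\lesssim\lambda_M(w).
\end{equation}

\subsection{One Level}
In this subsection, fix $q\ge N_0$ and $M\ge1$ with $N:=qM\le N_*$. Write $A=A_M$, $J=J_M$, $Z=Z_M$ and $K=\lceil q^{2\rho}Z\rceil\asymp q^{2\rho}Z$. Define
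\[
d\nu=\frac{dP_M}{J(\phi_{w,b})+\lambda_M(w)},\qquad Tc=\int c(w,b)\,\phi_{w,b}\,d\nu,\qquad G=AT .
\]
By \eqref{phi}, $\int\|\phi_{w,b}\|_{[M]}^2d\nu<\infty$. Hence $T:L^2(\nu)\to X$ is bounded. We write $\|c\|$ for the norm of $L^2(\nu)$. The adjoint of $G$ is $(G^*y)(w,b)=\langle y,A\phi_{w,b}\rangle_Y$, so the Cauchy--Schwarz inequality gives $\|G\|\le1$. By (H4), \eqref{prior} and \eqref{param}, the Lebesgue density of $\nu$ satisfies
\begin{equation}\label{dens}
\nu(w,b)\asymp Z^{-1}\jw^{-2k}(1+|w|/M)^{-2\rho}\,1_{\{|b|\le\jw\}} .
\end{equation}

The first lemma rests on the ridgelet transform \cite{murata,candes}.

\begin{lemma}\label{l1}
(a) If $c\in L^2(\nu)$, then $Tc\in H^{k+\rho}(\Omega)$ and $|Tc|_{k+\rho}^2\lesssim Z^{-1}M^{2\rho}\|c\|^2$.

(b) Every $v\in H^{k+\rho}(\Omega)$ equals $Tc$ for some $c$ with $\|c\|^2\lesssim Z\big(\|v\|_k^2+M^{-2\rho}\|v\|_{k+\rho}^2\big)$.
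\end{lemma}

\begin{proof}
Put $L=k+\rho$, so that $L\ge d+1$. For a real Schwartz function $\psi$ on $\R$ and a real $\varphi\in C_c^\infty(\R^d)$, let
\[
R_\psi\varphi(w,b)=\int\varphi(x)\psi(w\cdot x+b)\,dx .
\]
Its Fourier transform in $b$ is $\hat\psi(t)\hat\varphi(-tw)$. Plancherel's theorem and the substitution $\xi=-tw$ give, for $i\ge0$,
\begin{equation}\label{planch}
\iint|R_\psi\varphi|^2|w|^{2i}\,db\,dw=\frac1{2\pi}\int_\R\frac{|\hat\psi(t)|^2}{|t|^{d+2i}}\,dt\int_{\R^d}|\hat\varphi(\xi)|^2|\xi|^{2i}\,d\xi .
\end{equation}

(a) Suppose first that $c$ has compact support, so that $Tc$ is smooth. Let $|\beta|=L$ and $\varphi\in C_c^\infty(\Omega)$. By \eqref{dens}, $|w|^{2L}\nu(w,b)\lesssim Z^{-1}M^{2\rho}$. Therefore
\[
\Big|\int_\Omega\varphi\,\partial^\beta Tc\Big|^2=\Big|\int c\,w^\beta R_{\sigma^{(L)}}\varphi\,d\nu\Big|^2\lesssim\|c\|^2\,\frac{M^{2\rho}}Z\iint|R_{\sigma^{(L)}}\varphi|^2\,db\,dw\lesssim\|c\|^2\,\frac{M^{2\rho}}Z\|\varphi\|_0^2 .
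\]
The last step is \eqref{planch} with $i=0$. The integral in $t$ converges because $\widehat{\sigma^{(L)}}(t)=(it)^{L-1}\widehat{\sigma'}(t)$. This proves the bound for compactly supported $c$. The general case follows by density, since $T$ is bounded into $X$ and $\|\cdot\|_k+|\cdot|_L$ is an equivalent norm on $H^L(\Omega)$.

(b) Define $\Theta$ by $\hat\Theta(t)=|t|^{-d}\widehat{\sigma^{(2L)}}(t)$. By Condition \ref{c1}, $\hat\Theta$ is bounded, nonzero and exponentially decaying. So $\Theta$ is a nonzero real analytic function with real values. We can therefore choose a real $\chi\in C_c^\infty(-1,1)$ with $\int\chi\Theta=(2\pi)^{-d}$. Put $\psi=\chi^{(2L)}$.

Let $\varphi$ be smooth and compactly supported in the open unit ball. Then $R_\psi\varphi$ vanishes for $|b|>\jw$. Integration by parts in $b$ and Parseval's identity give
\[
\int R_\psi\varphi(w,b)\,\sigma(w\cdot x+b)\,db=\int R_\chi\varphi(w,b)\,\sigma^{(2L)}(w\cdot x+b)\,db=\frac1{2\pi}\int\overline{\hat\chi(t)}\,\widehat{\sigma^{(2L)}}(t)\,\hat\varphi(tw)e^{itw\cdot x}\,dt .
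\]
The last integrand is absolutely integrable in $(t,w)$. Integrating over $w$, we obtain
\[
\iint R_\psi\varphi(w,b)\,\sigma(w\cdot x+b)\,db\,dw=(2\pi)^{d-1}\varphi(x)\int\overline{\hat\chi}\,\hat\Theta\,dt=\varphi(x).
\]
Let $c=R_\psi\varphi/\nu(w,b)$ on $\{|b|\le\jw\}$. We have $\jw^{2k}(1+|w|/M)^{2\rho}\lesssim1+|w|^{2k}+M^{-2\rho}|w|^{2L}$. Since $|\hat\psi(t)|^2=t^{4L}|\hat\chi(t)|^2$, the integrals in $t$ in \eqref{planch} converge for $i=0,k,L$. By \eqref{dens},
\[
\|c\|^2\lesssim Z\big(\|\varphi\|_{H^k(\R^d)}^2+M^{-2\rho}\|\varphi\|_{H^L(\R^d)}^2\big),\qquad Tc=\varphi|_\Omega .
\]
The map $\varphi\mapsto c$ is linear, so both relations extend by density to $\varphi=\mathcal{E}v$.
\end{proof}

The mean of one step acts on the error by the operator $S=I-TG^*A$ on $X$. It satisfies
\begin{equation}\label{S}
ST=T(I-G^*G),\qquad AS=(I-GG^*)A,\qquad J(Se)\le J(e).
\end{equation}

\begin{lemma}\label{l2}
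For every $e\in X$ and every integer $t$,
\begin{align}
J(S^te)&\lesssim q^{-2\tau}\|e\|_{[M]}^2&&\text{if }t\ge K,\label{m1}\\
\|S^te\|_{[N]}^2&\lesssim q^\gamma J(S^te)+q^{1-2\tau}\|e\|_{[M]}^2&&\text{if }0\le t\le qK.\label{m2}
\end{align}
\end{lemma}

\begin{proof}
Assume $\|e\|_{[M]}=1$. Then $\|e\|_{k+\tau}\le M^\tau$, and $\|e\|_k\lesssim1$ by (H2). Write $e=v+z$ with $v=(Q_N\mathcal{E}e)|_\Omega$. We have
\[
\|v\|_k\lesssim1,\qquad\|v\|_{k+\rho}\lesssim N^{\rho-\tau}M^\tau,\qquad\|z\|_0\lesssim N^{-k-\tau}M^\tau,\qquad\|z\|_{k+\tau}\lesssim M^\tau .
\]
By Lemma \ref{l1}(b), (H1) and (H3),
\begin{equation}\label{split}
v=Tc,\qquad\|c\|^2\lesssim Zq^{2\rho-2\tau}\le Kq^{-2\tau},\qquad J(z)\le\|z\|_{[N]}^2\lesssim q^{-2\tau}.
\end{equation}

By \eqref{S}, $AS^te=G(I-G^*G)^tc+(I-GG^*)^tAz$. Since $x(1-x)^{2t}\le1/t$ on $[0,1]$, the spectral theorem gives $J(S^te)\le2\|c\|^2/t+2J(z)$. This proves \eqref{m1}.

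Again by \eqref{S}, $S^te=z+Tc_t$, where
\[
c_t=(I-G^*G)^tc-G^*\sum_{i=0}^{t-1}(I-GG^*)^iAz .
\]
On $[0,1]$ we have $x\big(\sum_{i<t}(1-x)^i\big)^2\le t$. Hence $\|c_t\|^2\le2\|c\|^2+2tJ(z)\lesssim Kq^{1-2\tau}$ for $t\le qK$. Lemma \ref{l1}(a) can be written as
\begin{equation}\label{bes}
N^{-2\rho}|Tc'|_{k+\rho}^2\lesssim\|c'\|^2/K,\qquad c'\in L^2(\nu).
\end{equation}
So \eqref{stab} gives $\|Tc_t\|_{[N]}^2\lesssim J_N(Tc_t)+q^{1-2\tau}$. Finally, $J_N(Tc_t)\le2q^\gamma J(S^te)+2J_N(z)$ by (H1). Combining these bounds with \eqref{split} proves \eqref{m2}.
\end{proof}

We now turn to the random iteration. Fix $U_0\in X$ and $F\in Y$, and draw $qK$ independent neurons from $P_M$. Let $U_i=U_{i-1}+a_i\phi_i$ be the iterates of line 4 of Algorithm \ref{alg} with data $F$. Put $r_i=F-AU_i$, and let $\Pi$ be the orthogonal projection of $Y$ onto the span of $A\phi_1,\dots,A\phi_{qK}$. Since $r_i=r_{i-1}-a_iA\phi_i$, expanding the square gives
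\begin{equation}\label{dec}
\|r_{i-1}\|_Y^2-\|r_i\|_Y^2=\|\Pi r_{i-1}\|_Y^2-\|\Pi r_i\|_Y^2=a_i^2\big(J(\phi_i)+2\lambda_i\big)=:d_i .
\end{equation}
Let $\E_{i-1}$ denote the expectation given the first $i-1$ neurons. By the definition of $\nu$,
\begin{equation}\label{cond}
\E_{i-1}[a_i\phi_i]=TG^*r_{i-1},\qquad\|G^*r_{i-1}\|^2=\E_{i-1}\big[a_i^2(J(\phi_i)+\lambda_i)\big]\le\E_{i-1}d_i .
\end{equation}
Thus $\xi_i=TG^*r_{i-1}-a_i\phi_i$ are martingale differences in $X$. A variance is at most the corresponding second moment, so \eqref{phi} gives
\begin{equation}\label{xi}
\E J(\xi_i)\le\E d_i,\qquad\E\|\xi_i\|_{[M]}^2\lesssim\E d_i .
\end{equation}

\begin{proposition}\label{p1}
For every $v\in X$ and $0\le t\le qK$,
\begin{align}
\E\|v-U_t\|_{[N]}^2&\lesssim q^3\|v-U_0\|_{[M]}^2+q^3\,\E\|\Pi(F-Av)\|_Y^2,\label{part}\\
\E\|v-U_{qK}\|_{[N]}^2&\lesssim q^{3-2\tau}\|v-U_0\|_{[M]}^2+q^3\,\E\|\Pi(F-Av)\|_Y^2.\label{full}
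\end{align}
\end{proposition}

\begin{proof}
For fixed neurons, $U_t$ is linear in the pair $(U_0,F)=(U_0,Av)+(0,F-Av)$. We treat the two summands separately.

\emph{Step 1: consistent data.} Let $F=Av$, $e_t=v-U_t$ and $\alpha_t=\E J(e_t)$. By homogeneity, assume $\|e_0\|_{[M]}=1$. Here $r_t=Ae_t$, so $\E d_i=\alpha_{i-1}-\alpha_i$. In particular $\alpha_t\le1$, and $\sum_i\E\|\xi_i\|_{[M]}^2\lesssim1$ by \eqref{xi}. Since $e_i=Se_{i-1}+\xi_i$,
\begin{equation}\label{duh}
e_t=S^te_0+\sum_{i=1}^tS^{t-i}\xi_i .
\end{equation}
The operator $S$ is deterministic. Hence the terms of \eqref{duh} are orthogonal in expectation for each of the quadratic forms $J$ and $\|\cdot\|_{[N]}^2$. Applying \eqref{m2} to every term and summing gives
\begin{equation}\label{high}
\E\|e_t\|_{[N]}^2\lesssim q^\gamma\alpha_t+q^{1-2\tau},\qquad0\le t\le qK .
\end{equation}

To bound $\alpha_t$ for $t\ge K$, apply \eqref{m1} to $e_0$ and to the $\xi_i$ with $i\le t-K$. For the other terms use $J(S^{t-i}\xi_i)\le J(\xi_i)$ and \eqref{xi}. We obtain
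\[
\alpha_t\le Cq^{-2\tau}+\sum_{i=t-K+1}^t\E d_i=Cq^{-2\tau}+\alpha_{t-K}-\alpha_t .
\]
So $\alpha_t\le\frac12\alpha_{t-K}+\frac C2q^{-2\tau}$. Iterating $q$ times yields $\alpha_{qK}\le2^{-q}+Cq^{-2\tau}\lesssim q^{-2\tau}$. As $\gamma\le3$, \eqref{high} now gives the first terms of \eqref{part} and \eqref{full}.

\emph{Step 2: the response to a data error.} Let $U_0=0$, let $F\in Y$ be arbitrary, and put $D=\E\|\Pi F\|_Y^2$. We must show that $\E\|U_t\|_{[N]}^2\lesssim q^3D$. By \eqref{dec}, $\sum_i\E d_i\le D$ and $\|\Pi r_t\|_Y\le\|\Pi F\|_Y$. Since $AU_t=\Pi F-\Pi r_t$, we also have $\E J(U_t)\le4D$. Write
\[
U_t=Tc-\Xi,\qquad c=\sum_{i=1}^tG^*r_{i-1},\qquad\Xi=\sum_{i=1}^t\xi_i .
\]
Orthogonality and \eqref{xi} give $\E\|\Xi\|_{[M]}^2\lesssim D$. It follows that $\E J(Tc)\lesssim D$ and, by (H1), that $\E\|\Xi\|_{[N]}^2\lesssim q^\gamma D$. The Cauchy--Schwarz inequality and \eqref{cond} give $\E\|c\|^2\le tD\le qKD$. By \eqref{stab}, (H1) and \eqref{bes},
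\[
\E\|Tc\|_{[N]}^2\lesssim q^\gamma D+qD ,
\]
which completes the proof.
\end{proof}

\subsection{All Levels}
Let $\Pi_j$ be the projection $\Pi$ of level $j$. In the next statement, the maps $A_M$ and the data $F_M$ may be random. They must be independent of the neurons, and (H1)--(H4) must hold with deterministic constants.

\begin{proposition}\label{p2}
There is $q_0$ such that the following holds for $q\ge q_0$ and $0<r\le\tau-2$. Let $v_0=0,v_1,v_2,\dots\in X$. Let $\varepsilon_j>0$ satisfy $\varepsilon_{j-1}\le q^{2r}\varepsilon_j$ for $j\ge2$, and suppose that
\begin{equation}\label{hyp}
\E\|v_j-v_{j-1}\|_{[M_j]}^2+\E\|\Pi_j(F_{M_j}-A_{M_j}v_j)\|_Y^2\lesssim_q\varepsilon_j\qquad\text{whenever }M_{j+1}\le N_* .
\end{equation}
If $m$ lies on level $j$ and $M_{j+1}\le N_*$, then
\[
\E\|v_j-u_m\|_k^2\lesssim_q\varepsilon_j,\qquad\E\sum_{i\text{ on level }j}\lambda_ia_i^2\lesssim_q\varepsilon_j .
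\]
\end{proposition}

\begin{proof}
Let $u^{(j)}$ be the network at the end of level $j$, with $u^{(0)}=0$. Put $\theta_j=\E\|v_j-u^{(j)}\|_{[M_{j+1}]}^2$, so that $\theta_0=0$. By \eqref{hyp},
\begin{equation}\label{start}
\E\|v_j-u^{(j-1)}\|_{[M_j]}^2\le2\theta_{j-1}+C_q\varepsilon_j .
\end{equation}
Condition on the maps $A_M$, the data and the earlier levels, and apply \eqref{full}. This gives
\[
\theta_j\le C_2q^{3-2\tau}\theta_{j-1}+C_q'\varepsilon_j ,
\]
where $C_2$ does not depend on $q$. Take $q_0=\max\{2,N_0,2C_2\}$. Since $\tau\ge r+2$, we have $C_2q^{3-2\tau}\le\frac12q^{-2r}$. Induction on $j$ then gives $\theta_j\le2C_q'\varepsilon_j$.

Consequently, the right side of \eqref{start} is $\lesssim_q\varepsilon_j$. The first claim follows from \eqref{part} and (H2). For the second, \eqref{dec} bounds the sum by
\[
\|\Pi_j(F_{M_j}-A_{M_j}u^{(j-1)})\|_Y^2\le2\|\Pi_j(F_{M_j}-A_{M_j}v_j)\|_Y^2+2\|v_j-u^{(j-1)}\|_{[M_j]}^2 .\qedhere
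\]
\end{proof}

We apply this with the same functions $v_j$ in both theorems. Let the target $u$ lie in $H^s(\Omega)$ or $\cB^s(\Omega)$, and put $r=s-k$. In the Sobolev case, let $u_e=\mathcal{E}u$. In the Barron case, let $u_e$ be an extension whose Barron integral is at most $2\|u\|_*$. We may assume that it is real, since taking the real part does not increase this integral. Put $v_0=0$ and $v_j=(Q_{M_j}u_e)|_\Omega$ for $j\ge1$. For integers $t$,
\begin{equation}\label{vj}
\|u-v_j\|_t\lesssim M_j^{t-s}\|u\|_*\quad(0\le t\le k),\qquad\|v_j-v_{j-1}\|_t\lesssim_qM_j^{t-s}\|u\|_*\quad(0\le t\le k+\tau).
\end{equation}
In the Sobolev case, this is Plancherel's theorem. In the Barron case, Fourier inversion gives the same bounds in the stronger norm of $C^t(\overline\Omega)$. By (H3),
\begin{equation}\label{incr}
\|v_j-v_{j-1}\|_{[M_j]}^2\lesssim_qM_j^{-2r}\|u\|_*^2 .
\end{equation}
Finally, if $\gamma<d$, then \eqref{Z} and \eqref{param} show that
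\begin{equation}\label{count}
m\asymp_qM_j^d\asymp Z_{M_j}\qquad\text{for every $m$ on level $j$}.
\end{equation}

\section{Proof of Theorem \ref{t1}}\label{aB}
\begin{proof}
Here $J_N(v)=\|v\|_k^2$, $\gamma=0$ and $N_*=\infty$. Properties (H1) and (H2) are immediate. Property (H3) follows from \eqref{int}, and (H4) from \eqref{neuron} and \eqref{lam}.

Assume $f\ne0$, and put $r=s-k$ and $\varepsilon_j=M_j^{-2r}\|f\|_*^2$. By \eqref{vj}, $\|F_{M_j}-A_{M_j}v_j\|_Y^2=\|f-v_j\|_k^2\lesssim\varepsilon_j$. Together with \eqref{incr}, this verifies \eqref{hyp}. If $m$ lies on level $j$, Proposition \ref{p2} and \eqref{count} give
\[
\E\|f-u_m\|_k^2\le2\|f-v_j\|_k^2+2\E\|v_j-u_m\|_k^2\lesssim_qm^{-2r/d}\|f\|_*^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{t2}}\label{aC}
For $\Sigma\in\{\Omega,\Gamma\}$, let $\mu_\Sigma$ be the empirical measure of the collocation points of $\Sigma$. We need a two-sided sampling inequality of a standard type \cite{nww}.

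\begin{lemma}\label{l3}
Assume Condition \ref{c2}. Let $t\ge\tau$ be real and $1\le N\le1/h$. For $v\in H^t(\Sigma)$,
\[
\|v\|_{L^2(\Sigma)}\lesssim\|v\|_{L^2(\mu_\Sigma)}+N^{-t}\|v\|_{H^t(\Sigma)},\qquad\|v\|_{L^2(\mu_\Sigma)}\lesssim\|v\|_{L^2(\Sigma)}+N^{-t}\|v\|_{H^t(\Sigma)} .
\]
\end{lemma}

\begin{proof}
Let $p=\dim\Sigma$ and $\omega(x)=\sup\{|v(x)-v(x')|:x'\in\Sigma,\ |x-x'|\le h\}$. Since $\tau>p/2$, the scaled Sobolev and Poincar\'e inequalities bound the squared oscillation of a function on a ball $B(x,h)\subset\R^p$ by $C\sum_{i=1}^\tau h^{2i-p}|v|_{H^i(B(x,h))}^2$. We integrate this over $x$, using $\mathcal{E}$ for $\Omega$ and a finite atlas for $\Gamma$. With $h\le1/N$ and \eqref{int}, we get
\begin{equation}\label{osc}
\|\omega\|_{L^2(\Sigma)}\le C\sum_{i=1}^\tau h^i\|v\|_{H^i(\Sigma)}\le\epsilon\|v\|_{L^2(\Sigma)}+C_\epsilon N^{-t}\|v\|_{H^t(\Sigma)} .
\end{equation}
If $h$ is too large for the balls to lie in charts, the first inequality follows directly from the Sobolev embedding on $\Gamma$.

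Consider the measure $h^{-p}1_{\{|x-x'|\le h\}}\,dx\,d\mu_\Sigma(x')$ on $\Sigma\times\Sigma$, where $dx$ is the volume or surface measure. Its first marginal is comparable to $dx$, by Condition \ref{c2}. Its second marginal is comparable to $\mu_\Sigma$, because balls of radius $h$ have measure $\asymp h^p$. With respect to this measure, the $L^2$ distance between $v(x)$ and $v(x')$ is $\lesssim\|\omega\|_{L^2(\Sigma)}$. Both claims now follow from the triangle inequality and \eqref{osc} with a small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
\emph{Step 1: the hypotheses.} We verify (H1)--(H4) on $\cG$, with $k=2$ and $N_*=1/h$. We have
\[
J_N(v)=\|\cL v\|_{L^2(\mu_\Omega)}^2+N^\gamma\|\cD v\|_{L^2(\mu_\Gamma)}^2 .
\]
The map $A_N$ is bounded because $X\subset C^2(\overline\Omega)$, and (H1) is clear. The operator $\cD$ has order $\ell=(3-\gamma)/2\in\{0,1\}$. In both cases, the definition of the norms on $\Gamma$ and the trace theorem give
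\begin{equation}\label{tr1}
\|v\|_{H^{3/2}(\Gamma)}\lesssim\|\cD v\|_{H^{\gamma/2}(\Gamma)},\qquad\|\cD v\|_{H^{\tau+\gamma/2}(\Gamma)}\lesssim\|v\|_{2+\tau} .
\end{equation}
The trace inequality $\|v\|_{L^2(\Gamma)}^2\lesssim N\|v\|_0^2+N^{-1}\|v\|_1^2$, applied to the derivatives of order at most $\ell$, gives
\begin{equation}\label{tr2}
N^\gamma\|\cD v\|_{L^2(\Gamma)}^2\lesssim N^{\gamma+1}\|v\|_\ell^2+N^{\gamma-1}\|v\|_{\ell+1}^2\le\sum_{i=0}^2N^{4-2i}\|v\|_i^2 .
\end{equation}

Let $\bar J_N(v)=\|\cL v\|_0^2+N^\gamma\|\cD v\|_{L^2(\Gamma)}^2$. Apply Lemma \ref{l3} to $\cL v$ with $t=\tau$, and to the components of $\cD v$ with $t=\tau+\gamma/2$. By \eqref{tr1},
\begin{equation}\label{two}
\bar J_N(v)\lesssim J_N(v)+N^{-2\tau}\|v\|_{2+\tau}^2,\qquad J_N(v)\lesssim\bar J_N(v)+N^{-2\tau}\|v\|_{2+\tau}^2 .
\end{equation}
By \eqref{ell}, \eqref{tr1} and \eqref{int} on $\Gamma$,
\[
\|v\|_2^2\lesssim\|\cL v\|_0^2+N^\gamma\|\cD v\|_{L^2(\Gamma)}^2+N^{-2\tau}\|\cD v\|_{H^{\tau+\gamma/2}(\Gamma)}^2\lesssim\bar J_N(v)+N^{-2\tau}\|v\|_{2+\tau}^2 .
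\]
With the first inequality in \eqref{two}, this proves (H2). The second inequality in \eqref{two}, together with \eqref{tr2} and \eqref{int} on $\Omega$, proves (H3).

For (H4), use Lemma \ref{l3} in the interior and the pointwise bound $|\cD\phi_{w,b}|\lesssim\jw^\ell$ on the boundary. By \eqref{neuron} and \eqref{lam},
\[
J_M(\phi_{w,b})\lesssim\|\phi_{w,b}\|_2^2+M^{-2\tau}\|\phi_{w,b}\|_{2+\tau}^2+M^\gamma\jw^{3-\gamma}\lesssim\lambda_M(w).
\]

\emph{Step 2: the data error.} Let $v_j$ be as in \eqref{vj} for $u=u^*$, and put $r=s-2$. We have
\[
F_{M_j}-A_{M_j}v_j=A_{M_j}(u^*-v_j)+(n^{-1/2}\zeta,0),
\]
where $A_{M_j}$ and $J_{M_j}$ are applied to $u^*-v_j$ through their defining formulas. In the first scenario, the $C^t$ version of \eqref{vj} gives, for any points,
\[
J_{M_j}(u^*-v_j)\lesssim\big(M_j^{4-2s}+M_j^{\gamma+2\ell-2s}\big)\|u^*\|_*^2\lesssim M_j^{-2r}\|u^*\|_*^2 .
\]
In the second scenario, the density bound, \eqref{tr2} and \eqref{vj} give
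\[
\E J_{M_j}(u^*-v_j)\le\kappa\bar J_{M_j}(u^*-v_j)\lesssim M_j^{-2r}\|u^*\|_*^2 .
\]
The projection $\Pi_j$ has rank at most $qK_j$ and is independent of $\zeta$. The covariance of $\zeta$ is at most $\eta^2I$. Hence $\E\|\Pi_j(n^{-1/2}\zeta,0)\|_Y^2\le\eta^2qK_j/n$.

\emph{Step 3: conclusion.} Put
\[
\varepsilon_j=M_j^{-2r}\|u^*\|_*^2+\eta^2Z_{M_j}/n .
\]
We may assume that $\varepsilon_j>0$ and $\mathbb{P}(\cG)>0$, since the claims are trivial otherwise. We have $\varepsilon_{j-1}\le q^{2r}\varepsilon_j$. Conditioning on $\cG$ does not change the law of the neurons. By Step 2 and \eqref{incr}, the conditional law satisfies \eqref{hyp} with $\varepsilon_j/\mathbb{P}(\cG)$ in place of $\varepsilon_j$.

Let $m$ lie on level $j$. By \eqref{count}, we can choose $c_0$ so that $m\le c_0h^{-d}$ implies $M_{j+1}\le1/h$. Proposition \ref{p2} and \eqref{vj} give $\E[1_\cG\|u^*-u_m\|_2^2]\lesssim_q\varepsilon_j$, which is \eqref{main} by \eqref{count}. Since $\lambda_i\ge1$ by \eqref{lam}, the same proposition gives
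\[
\E\Big[1_\cG\sum_{i=1}^ma_i^2\Big]\lesssim_q\sum_{j'=1}^j\varepsilon_{j'}\lesssim_q\|u^*\|_*^2+\eta^2\frac mn ,
\]
which is \eqref{coef}.

To run the algorithm, store the current residuals at the collocation points. One step evaluates $\cL\phi_i$ and $\cD\phi_i$ at these points, forms two inner products, and updates the residuals. This takes $\mathcal{O}(n+n')$ operations, after which the column is discarded. A change of level only changes the boundary weight.
\end{proof}

\begin{proof}[Proof of Remark \ref{rround}]
Fix points that satisfy Condition \ref{c2}. By linearity, the output changes by $\sum_{i\le m}\delta_i\Psi_i$, where $\Psi_i$ is obtained by running the steps $i+1,\dots,m$ from the function $\phi_i$ with zero data. Apply Proposition \ref{p1} with $v=0$ and $F=0$. By \eqref{full} and the choice of $q$, complete levels do not increase the expected squared norm. There are at most two incomplete levels, and \eqref{part} applies to them. With \eqref{phi} and (H2), we get $\E[\|\Psi_i\|_2^2/\lambda_i]\lesssim_q1$. The norm of the change is at most $\delta\sum_{i\le m}\lambda_i^{-1/2}\|\Psi_i\|_2$, and Minkowski's inequality gives the claim.
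\end{proof}

\section{Proof of Theorem \ref{t3}}
\begin{proof}
Fix an axis-parallel cube $Q\subset\Omega$ with side length $l_0$.

(a) Let $N=\lceil(2m)^{1/d}\rceil$. For $z\in\{N,\dots,2N-1\}^d$, put $f_z(x)=cN^{-s}\cos(2\pi z\cdot x/l_0)$. Extending $f_z$ by a fixed smooth cutoff shows that $\|f_z\|_*\le1$ for a small constant $c$, in both norms. The $N^d$ functions $\partial_1^kf_z$ are orthogonal in $L^2(Q)$ and have norms $\gtrsim N^{k-s}$. After normalization, their squared projections onto $\partial_1^kV_m|_Q$ sum to at most $m\le N^d/2$. Hence, for every realization of $V_m$,
\[
\frac1{N^d}\sum_z\inf_{v\in V_m}\|f_z-v\|_k^2\gtrsim N^{2(k-s)} .
\]
Taking expectations proves (a).

(b) Put $r=s-2$, and let $N$ be the smallest positive integer such that $N^d>2n$ or $\eta^2N^{2r+d}\ge n$. Divide $Q$ into $N^d$ equal cubes $Q^z$. Let $\chi_z$ be a fixed smooth bump, rescaled to have support in the interior of $Q^z$ and height $cN^{-s}$. For signs $\omega_z$, put $u^*=\sum_z\omega_z\chi_z$. Then $g=0$, and $\|u^*\|_t\lesssim cN^{t-s}$ for integers $0\le t\le\lceil s\rceil$. By interpolation, $\|u^*\|_s\le1$ for a small constant $c$. Moreover, $\|\chi_z\|_2^2\gtrsim N^{-2r-d}$ and $|\cL\chi_z|\lesssim N^{-r}$.

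Draw the signs independently and uniformly, and condition on the points. At least half of the cubes contain at most $2n/N^d$ points. Consider flipping $\omega_z$ for such a cube. If $N^d>2n$, the cube contains no point, and the law of the data does not change. Otherwise, the Kullback--Leibler divergence between the two laws is $\lesssim nN^{-d-2r}/\eta^2\le1$. In both cases, every estimator of $\omega_z$ errs with probability bounded below by a positive constant \cite[Theorem 2.2]{tsybakov}.

Estimate $\omega_z$ by the sign for which $\pm\chi_z$ is closer to $\tilde u$ in $H^2(Q^z)$. A wrong sign implies $\|u^*-\tilde u\|_{H^2(Q^z)}\ge\|\chi_z\|_2$. Summing over the cubes gives $\E\|u^*-\tilde u\|_2^2\gtrsim N^{-2r}$, which is the stated bound.
\end{proof}

\end{document}
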